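# Sharp amplitude bounds for QML estimation in VAR models with sinusoidal coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns first-order vector autoregressive (VAR) models of dimension $r$ in which every coefficient is a sinusoid of time. Alj, Ley & Mélard (2015) proposed the bivariate model, with amplitudes below $1$, to illustrate their theory of quasi-maximum likelihood (QML) estimation. They checked their assumptions in a triangular case with integer periods. We study how large the amplitudes can be. Root-$n$ asymptotics with a finite information matrix hold exactly when the growth rate $G$ of the products of coefficient matrices is less than $1$. For two series with a common irrational period, $G$ is found in closed form. It does not depend on the period, and it is less than $1$ for all phases if and only if the matrix of amplitudes has spectral radius less than $2$. In dimension $r$, the best uniform bound on the amplitudes is $2/r$ for a common irrational period. It is $\sqrt2/r$ for arbitrary irrational periods when $r$ is even, and it is of order $r^{-1/2}$ for rationally independent frequencies. The proposed bivariate bound $1$ is therefore exactly right for a common irrational period, but must be lowered to $1/\sqrt2$ for arbitrary irrational periods. In particular, an explicit model with all amplitudes equal to $0.8$ is explosive.

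Running title: Amplitude bounds for sinusoidal tdVAR models

## 1 Introduction

When a vector autoregression has constant coefficients, the eigenvalues of one matrix decide whether the usual asymptotic theory applies. No such test is available when the coefficients depend on time. Limit theorems for time-dependent (td) models, such as those of Azrak & Mélard (2006), assume instead that certain products of coefficients decay geometrically. Alj, Ley & Mélard (2015), henceforth ALM, carried this theory over to tdVARMA models; see also Alj *et al.* (2017). Alj *et al.* (2025) allow the coefficients to depend on the length of the series as well, under a decay condition of the same kind. The reach of all these theorems depends on the set of parameters for which that condition is true.

The leading example of ALM is a multivariate version of the model of Kwoun & Yajima (1986). It is a tdVAR(1) model whose $(i,j)$ coefficient is $a_{ij}\sin(\alpha_{ij}t+\varphi_{ij})$. ALM take two series and amplitudes $a_{ij}<1$, and they are particularly interested in irrational periods. They verify their assumptions for a triangular special case with integer periods. As far as we know, the region of validity for the full model has not been determined.

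We find that this region depends on the arithmetic relations between the periods.

- **A common irrational period.** For two series we describe the region by an explicit inequality. In dimension $r$, all amplitudes below $2/r$ are admissible, and this bound cannot be raised.
- **Arbitrary irrational periods.** All amplitudes below $\sqrt2/r$ are admissible. For even $r$, a resonance between three periods shows that this bound cannot be raised.
- **Rationally independent frequencies.** The best bound is of order $r^{-1/2}$. We do not obtain its exact value.

Two familiar approaches do not answer the question. Stacking the observations (Tiao & Grupe, 1980) requires an integer period. Conditions on the eigenvalues at each fixed time, as used for locally stationary processes (Dahlhaus, 2000), are not necessary here. Section 4.2 contains an admissible model in which every coefficient matrix has an eigenvalue outside the unit circle.

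The relevant quantity is a Lyapunov exponent, as it is for autoregressions with random coefficients (Bougerol & Picard, 1992). Such exponents can rarely be computed. The closest formula to ours concerns a fixed matrix of determinant one multiplied by a uniformly turning rotation. Herman (1983) gave a lower bound for that family, and Avila & Bochi (2002) proved equality. Our bivariate formula contains theirs and allows the determinant to vary, vanish or be negative.

Our proof combines a trace identity at rational frequencies, of the type found by Chambers (1965), with the continuity theorem of Avila, Jitomirskaya & Sadel (2014). This strategy comes from the work of Bourgain & Jitomirskaya (2002) on the almost Mathieu operator. Other exact exponents for Schrödinger and Jacobi operators appear in Avila (2015) and Jitomirskaya & Marx (2012). The additional observation here is that, in any dimension, the unknown constant term of the trace vanishes when the period is odd.

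Section 2 reduces the statistical question to the value of a growth rate. Section 3 states the main results on that rate, and Section 4 gives examples. The theorems are proved in Appendix A, and the examples are verified in Appendix B.

## 2 QMLE for a sinusoidal tdVAR(1) model

### 2.1 Preliminaries

Consider the $r$-dimensional process

$$
x_t=A_tx_{t-1}+\epsilon_t\quad(t\ge1),\qquad x_0=0,\qquad (A_t)_{ij}=a_{ij}\sin(\alpha_{ij}t+\varphi_{ij}). \tag{2.1}
$$

The frequencies $\alpha_{ij}$ are known, while the amplitudes $a_{ij}\ge0$ and the phases $\varphi_{ij}$ are unknown. We write $\mathbf a=(a_{ij})$. The period $2\pi/\alpha_{ij}$ is irrational when $\alpha_{ij}/\pi$ is. The Euclidean norm, operator norm, Frobenius norm and spectral radius are denoted by $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\rho$. We use two assumptions.

$\mathbf H_{2.1}$: The $\epsilon_t$ are independent, with mean $0$, covariance matrix $I_r$ and $\sup_tE|\epsilon_t|^4<\infty$.

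$\mathbf H_{2.2}$: No $\alpha_{ij}$ is an integer multiple of $\pi$.

Let $\theta\in\mathbb R^{2r^2}$ collect the numbers $a_{ij}\cos\varphi_{ij}$ and $a_{ij}\sin\varphi_{ij}$, and let $\theta^0$ be its true value. The matrix $A_t(\theta)$ is linear in $\theta$, so $A_t(\theta)x_{t-1}=Z_t\theta$ for an $r\times2r^2$ matrix $Z_t$. The Gaussian QML estimator (QMLE) $\widehat\theta_n$ minimizes $\sum_{t\le n}|x_t-Z_t\theta|^2$. The observed information is $M_n=\sum_{t\le n}Z_t^TZ_t$.

Put $\psi_{tlk}=-(\partial A_t/\partial\theta_l)A_{t-1}\cdots A_{t-k+1}$. In this parametrization, the decay condition of ALM (their Assumption $\mathbf H_{3.2}$) amounts to the existence of $N>0$ and $0<\Phi<1$ such that

$$
\sum_{k=\nu}^{t-1}\|\psi_{tlk}\|_F^2\le N\Phi^{\nu-1}\qquad\text{for all } l \text{ and all } 1\le\nu<t. \tag{2.2}
$$

**Definition 2.1.** The *growth rate* of the model is

$$
G=\lim_{k\to\infty}\Big(\sup_{t\ge0}\|A_{t+k}\cdots A_{t+1}\|\Big)^{1/k}.
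$$

The number $G_2$ is defined in the same way from the second exterior powers $\Lambda^2A_t$, with $G_2=0$ if $r=1$.

Both limits exist by submultiplicativity. Recall that $\Lambda^2$ is multiplicative, that $\|\Lambda^2B\|$ is the product of the two largest singular values of $B$, and that $\Lambda^2B=\det B$ when $r=2$.

### 2.2 Reduction to the growth rate

The following theorem is proved by standard arguments. It gives $G$ its statistical meaning.

**Theorem 2.1.** *Suppose that $\mathbf H_{2.1}$ and $\mathbf H_{2.2}$ hold.*

*(a) If $G<1$, then (2.2) holds and $M_n/n\to V$ almost surely, where $V=\lim EM_n/n\ge\frac12I$. Moreover $\widehat\theta_n\to\theta^0$ almost surely, and $n^{1/2}(\widehat\theta_n-\theta^0)\to\mathcal N(0,V^{-1})$ in law.*

*(b) If $G\ge1$, then (2.2) fails and $\operatorname{tr}(EM_n)/n\to\infty$. If in addition the innovations are Gaussian, the QMLE $\widehat\tau_n$ in the submodel $\theta=\tau\theta^0$ satisfies $n^{1/2}(\widehat\tau_n-1)\to0$ in probability.*

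**Remark 2.1.** When all amplitudes are positive, part (a) passes to the amplitudes and the phases (modulo $2\pi$) by the delta method. Part (b) shows that for $G\ge1$ the conclusion of a non-degenerate root-$n$ limit theorem already fails in a one-parameter submodel. No weakening of the assumptions can restore it.

## 3 The growth rate of sinusoidal tdVAR models

### 3.1 A common irrational period

Let $C$ be the complex matrix with entries $a_{ij}e^{\mathrm i\varphi_{ij}}$.

**Theorem 3.1.** *Suppose that all the $\alpha_{ij}$ are equal to a number $\alpha$ with $\alpha/\pi$ irrational. Then, in every dimension,*

$$
G=\max\Big\{\tfrac12\rho(C),\ \sqrt{G_2}\Big\}. \tag{3.1}
$$

*Consequently $G\le\frac12\|\mathbf a\|_F$. Equality holds when all amplitudes are equal and all phases are equal.*

For two series, $G_2$ is the growth rate of a scalar sequence, and the formula becomes explicit. Put

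$$
d=|\det C|,\qquad s=a_{11}a_{22}\cos(\varphi_{11}-\varphi_{22})-a_{12}a_{21}\cos(\varphi_{12}-\varphi_{21}).
$$

**Theorem 3.2.** *Let $r=2$, with a common irrational period. Then*

$$
2G=\begin{cases}\rho(C)&\text{if }|s|\le d,\\[1mm] \max\Big\{\rho(C),\ \big(|s|+\sqrt{s^2-d^2}\,\big)^{1/2}\Big\}&\text{if }|s|>d.\end{cases} \tag{3.2}
$$

*The maximum of $G$ over the phases is $\rho(\mathbf a)/2$. Hence $G<1$ for all phases if and only if $\rho(\mathbf a)<2$.*

The right-hand side of (3.2) does not involve $\alpha$. Slow and fast oscillations therefore have exactly the same region of validity. Section 4.3 shows that this is false for three series.

**Remark 3.1.** Irrationality is needed. Let $q\ge3$ be odd, and let all four coefficients equal $a\sin(2\pi t/q+\pi/(2q))$. The identity $\prod_{t=1}^q|\sin(2\pi t/q+\varphi)|=2^{1-q}|\sin q\varphi|$ gives $G=2^{1/q}a$, whereas (3.2) would give $a$.

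### 3.2 Arbitrary periods

**Theorem 3.3.** *Under $\mathbf H_{2.2}$, we have $G\le\|\mathbf a\|_F/\sqrt2$. For every $r\ge2$ the constant $1/\sqrt2$ is best possible, even if all the periods are required to be irrational. For even $r$, it remains best possible if the amplitudes are also required to be equal.*

The upper bound includes the large relatively prime periods considered by ALM. Sharpness comes from the construction in Section 4.1.

### 3.3 Rationally independent frequencies

We call the frequencies *rationally independent* if $\pi$ and the $r^2$ numbers $\alpha_{ij}$ are linearly independent over $\mathbb Q$.

**Theorem 3.4.** *Suppose that the frequencies are rationally independent. If all amplitudes are at most $a$, then $G\le a\sqrt{8r/\pi}$. If all amplitudes equal $a$, then $G\ge c\,a\sqrt r$, where $c>0$ is an absolute constant.*

### 3.4 The critical amplitude

Given a class of frequency matrices, let $a^*_r$ be the supremum of the numbers $a$ such that $G<1$ for all frequencies in the class, all phases and all amplitudes in $[0,a]$. Since $\|\mathbf a\|_F\le ra$ for such amplitudes, Theorems 3.1, 3.3 and 3.4 give the following values. The upper bound for odd $r$ is obtained by adding a zero row and column to a model of dimension $r-1$.

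| Class of frequencies | Dimension | Critical amplitude |
|---|---|---|
| Any one common irrational period | $r\ge1$ | $a_r^*=2/r$ |
| Arbitrary irrational periods, or all frequencies satisfying $\mathbf H_{2.2}$ | $r$ even | $a_r^*=\sqrt2/r$ |
| The same two classes | $r\ge3$ odd | $\sqrt2/r\le a_r^*\le\sqrt2/(r-1)$ |
| Rationally independent frequencies | $r\ge1$ | $\sqrt{\pi/(8r)}\le a_r^*\le1/(c\sqrt r)$ |

For $r=1$ the value $2$ reflects the classical fact that $\log|\sin|$ has mean $-\log2$. For $r=2$ the first two rows give $1$ and $1/\sqrt2$. We do not know whether $a_2^*\ge1$ for rationally independent frequencies.

## 4 Some examples

### 4.1 Example 1: an explosive tdVAR(1) model with amplitudes below one

Let $\alpha/\pi$ be irrational and take

$$
A_t=a\begin{pmatrix}\cos\alpha t&-\cos\big((\alpha+\frac\pi2)t\big)\\[1mm] \sin\big((\alpha+\frac\pi2)t\big)&-\sin\big((\alpha+\pi)t\big)\end{pmatrix}. \tag{4.1}
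$$

This is a model of the form (2.1), with three different irrational periods and all amplitudes equal to $a$. Its growth rate is

$$
G=a\sqrt{2|\cos\alpha|}. \tag{4.2}
$$

Each $A_t$ has rank one and norm $a\sqrt2$. For small $\alpha$, its range is almost the direction that $A_{t+1}$ expands most, so almost nothing is lost in the products.

The amplitude $a=0.8$ and the frequency $\alpha=2\pi/\sqrt{2499}$ both occur in the simulations of ALM. In (4.1) they give $G\approx1.127$. Under $\mathbf H_{2.1}$ we then have $E|x_{399}|^2>10^{41}$.

### 4.2 Example 2: bivariate models with a common period

Write $\omega=\alpha t$ with $\alpha/\pi$ irrational, and let $\kappa\ge1$. Consider the three matrices

$$
a\begin{pmatrix}\kappa\cos\omega&-\kappa\sin\omega\\ \kappa^{-1}\sin\omega&\kappa^{-1}\cos\omega\end{pmatrix},\qquad
a\begin{pmatrix}\kappa\cos\omega&\kappa\sin\omega\\ \kappa^{-1}\sin\omega&-\kappa^{-1}\cos\omega\end{pmatrix},\qquad
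a\begin{pmatrix}\sin\omega&\cos\omega\\ \cos\omega&\sin\omega\end{pmatrix}.
$$

For the first, $G=a(\kappa+\kappa^{-1})/2$. This is the formula of Herman (1983) and Avila & Bochi (2002, Example 13).

For the second, $G=a\max\{1,(\kappa-\kappa^{-1})/2\}$. Thus both terms in (3.2) are needed, and the transition between them occurs at $\kappa=1+\sqrt2$.

For the third, $G=a/\sqrt2$, although $\rho(A_t)=a(|\sin\omega|+|\cos\omega|)\ge a$. If $1<a<\sqrt2$, Theorem 2.1(a) applies even though $\rho(A_t)>1$ at every time.

### 4.3 Example 3: three series

With the same $\omega$, let

$$
A_t=\begin{pmatrix}0&\cos\omega&\sin\omega\\ \cos\omega&0&0\\ \sin\omega&0&0\end{pmatrix}.
$$

Here $G=|\cos\alpha|^{1/2}$ and $\rho(\mathbf a)=\sqrt2$. So $G$ depends on the period, and it exceeds $\rho(\mathbf a)/2$ when $|\cos\alpha|>1/2$. Neither the independence of the period nor the spectral radius criterion in Theorem 3.2 extends to $r\ge3$.

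### 4.4 Example 4: the triangular model

The model simulated by ALM has

$$
A_t=\begin{pmatrix}a_1\sin\alpha t&h\\0&a_2\sin\beta t\end{pmatrix},
$$

where $h$ is constant and $\alpha/\pi$, $\beta/\pi$ are irrational. Its growth rate is $\max\{|a_1|,|a_2|\}/2$. Condition (2.2), for the parameters $a_1$, $a_2$ and $h$, therefore holds whenever $|a_1|,|a_2|<2$. That condition does not involve the innovation covariance, so the same range applies to it in the heteroscedastic example of ALM.

## Appendix A: Proof of theorems

### A.1 Preliminaries

Regard $\boldsymbol\alpha=(\alpha_{ij})$ as a point of the torus $(\mathbb R/2\pi\mathbb Z)^{r^2}$. Let $H$ be the closure of $\{t\boldsymbol\alpha:t\ge0\}$. It is a compact group; let $\mu$ be its Haar probability measure. By Weyl's theorem, for every continuous $f$,

$$
\frac1n\sum_{t=1}^nf(\omega+t\boldsymbol\alpha)\to\int f\,d\mu\qquad\text{uniformly in }\omega\in H. \tag{A.1}
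$$

For a continuous square matrix function $B$ on $H$, put

$$
B^{(k)}(\omega)=B(\omega+k\boldsymbol\alpha)\cdots B(\omega+\boldsymbol\alpha),\qquad \gamma(B)=\lim_{k\to\infty}\max_{\omega\in H}\|B^{(k)}(\omega)\|^{1/k},
$$

with $B^{(0)}=I$. Let $A(\omega)$ have entries $a_{ij}\sin(\omega_{ij}+\varphi_{ij})$. Then $A_t=A(t\boldsymbol\alpha)$, $G=\gamma(A)$ and $G_2=\gamma(\Lambda^2A)$.

The next lemma is essentially due to Furman (1997). We include a proof because our matrices may be singular.

**Lemma A.1.** *With values in $[-\infty,\infty)$,*

$$
\log\gamma(B)=\lim_{k\to\infty}\frac1k\int\log\|B^{(k)}\|\,d\mu=\inf_{k\ge1}\frac1k\int\log\|B^{(k)}\|\,d\mu .
$$

*Proof.* The integrals form a subadditive sequence. The limit therefore exists and equals the infimum, and it is clearly at most $\log\gamma(B)$.

Conversely, fix $k$ and $\delta>0$, and put $f=\log(\|B^{(k)}\|+\delta)$. For $0\le j<k$, cut $B^{(n)}$ into its first $j$ factors, consecutive blocks of length $k$, and fewer than $k$ remaining factors. Averaging the resulting bounds over $j$ gives

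$$
\log\|B^{(n)}(\omega)\|\le\frac1k\sum_{t=0}^{n-k}f(\omega+t\boldsymbol\alpha)+O(1),
$$

uniformly in $\omega$ and $n$. By (A.1), $\log\gamma(B)\le k^{-1}\int f\,d\mu$. Now let $\delta\downarrow0$. $\square$

### A.2 Proof of Theorem 2.1

**(a)** Choose $\eta\in(G,1)$. There is a constant $K$ with $\|A^{(k)}(\omega)\|\le K\eta^k$ for all $k$ and $\omega$. The derivatives of $A_t$ are bounded, so (2.2) holds with $\Phi=\eta^2$. The representation

$$
x_t=\sum_{k=0}^{t-1}A^{(k)}\big((t-k)\boldsymbol\alpha\big)\epsilon_{t-k} \tag{A.2}
$$

shows that $\sup_tE|x_t|^4<\infty$. It also shows that $\Gamma_t=Ex_tx_t^T$ satisfies $\Gamma_t\ge I_r$ for $t\ge1$, and that $\Gamma_t=\Gamma(t\boldsymbol\alpha)+O(\eta^{2t})$ for a continuous function $\Gamma$ on $H$. By (A.1), $EM_n/n$ converges to a matrix $V$.

For $v\in\mathbb R^{2r^2}$ and $t\ge2$ we have $E|Z_tv|^2=E|A_t(v)x_{t-1}|^2\ge\|A_t(v)\|_F^2$. By $\mathbf H_{2.2}$, the time average of the right-hand side tends to $|v|^2/2$. Hence $V\ge\frac12I$.

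Let $F_t=\sigma(\epsilon_1,\dots,\epsilon_t)$. For $u>t$ and $P=A_u\cdots A_{t+1}$,

$$
E(x_ux_u^T\mid F_t)-\Gamma_u=P(x_tx_t^T-\Gamma_t)P^T .
$$

The covariance between an entry of $x_ux_u^T$ and an entry of $x_tx_t^T$ is therefore $O(\eta^{2(u-t)})$. Thus every entry of $M_n$ has variance $O(n)$. Chebyshev's inequality and the Borel–Cantelli lemma give $M_n/n\to V$ almost surely along the perfect squares. Since $M_n$ increases in the positive semidefinite order, the convergence holds along all integers.

The vectors $Z_t^T\epsilon_t$ are martingale differences with bounded fourth moments and conditional covariances $Z_t^TZ_t$. Their partial sums $S_n$ satisfy $S_n/n\to0$ almost surely and $n^{-1/2}S_n\to\mathcal N(0,V)$, by the martingale strong law and central limit theorem (Hall & Heyde, 1980, Theorem 2.18 and Corollary 3.1). The result follows because $\widehat\theta_n-\theta^0=M_n^{-1}S_n$ as soon as $M_n$ is invertible.

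**(b)** Jensen's inequality and Lemma A.1 give $\int\|A^{(k)}\|_F^2\,d\mu\ge G^{2k}\ge1$ for every $k$. By (A.1) and (A.2), for every $m$,

$$
\liminf_{n\to\infty}\frac1n\sum_{t\le n}E|x_t|^2\ge\sum_{k<m}\int\|A^{(k)}\|_F^2\,d\mu\ge m .
$$

Since $\operatorname{tr}Z_t^TZ_t=r|x_{t-1}|^2$, we obtain $\operatorname{tr}(EM_n)/n\to\infty$. On the other hand, $E\operatorname{tr}Z_t^TZ_t=\sum_l\sum_{k=1}^{t-1}\|\psi_{tlk}\|_F^2$, which would be bounded under (2.2). So (2.2) fails.

Finally, $\widehat\tau_n-1=U_n/W_n$, where

$$
U_n=\sum_{t\le n}(A_tx_{t-1})^T\epsilon_t,\qquad W_n=\sum_{t\le n}|A_tx_{t-1}|^2 .
$$

We have $EU_n^2=EW_n=w_n$, with $w_n=\sum_{t\le n}(E|x_t|^2-r)$ and $w_n/n\to\infty$. In the Gaussian case, $W_n$ is a combination of independent $\chi^2_1$ variables with weights $\lambda_j\ge0$ that sum to $w_n$. Hence, for $\delta>0$,

$$
P(W_n\le\delta w_n)\le e\,Ee^{-W_n/(\delta w_n)}=e\prod_j\Big(1+\frac{2\lambda_j}{\delta w_n}\Big)^{-1/2}\le e\Big(1+\frac2\delta\Big)^{-1/2}.
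$$

Therefore $\widehat\tau_n-1=O_P(w_n^{-1/2})=o_P(n^{-1/2})$. $\square$

### A.3 Proof of Theorem 3.1

The group $H$ is now a circle, which we identify with $\mathbb R/2\pi\mathbb Z$, and

$$
A(\omega)=\frac{Ce^{\mathrm i\omega}-\overline Ce^{-\mathrm i\omega}}{2\mathrm i}. \tag{A.3}
$$

For any real $\beta$, put

$$
\Pi_k(\beta,\omega)=A(\omega+k\beta)\cdots A(\omega+\beta),\qquad L(\beta)=\lim_{k\to\infty}\frac1k\int_0^{2\pi}\log\|\Pi_k(\beta,\omega)\|\,\frac{d\omega}{2\pi}.
$$

By Lemma A.1, $L(\alpha)=\log G$. We use the following published result.

**Lemma A.2** (Avila, Jitomirskaya & Sadel, 2014, Theorem 1.5). *Let $A$ be any analytic function from the circle to the complex $r\times r$ matrices, not necessarily invertible. Then $L:\mathbb R\to[-\infty,\infty)$ is continuous at every $\beta$ for which $\beta/\pi$ is irrational.*

**Lemma A.3.** *Let $A$ be given by (A.3), and let $\beta=2\pi p/q$ with $q$ odd and $\gcd(p,q)=1$. Then, for all $\omega$,*

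$$
|\operatorname{tr}\Pi_q(\beta,\omega)|\le2r\big(\rho(C)/2\big)^q .
$$

*Proof.* By (A.3), $T(\omega)=\operatorname{tr}\Pi_q(\beta,\omega)$ is a linear combination of the functions $e^{\mathrm im\omega}$, where $m$ is a sum of $q$ terms $\pm1$. Thus $m$ is odd and $|m|\le q$.

Replacing $\omega$ by $\omega+\beta$ permutes the $q$ factors cyclically, so $T(\omega+\beta)=T(\omega)$. Hence only multiples of $q$ occur among the $m$. This leaves $m=\pm q$. By (A.3), both corresponding coefficients have modulus $2^{-q}|\operatorname{tr}C^q|\le r(\rho(C)/2)^q$. $\square$

*The lower bound in (3.1).* The inequality $\|\Lambda^2B\|\le\|B\|^2$ gives $G\ge\sqrt{G_2}$. For the other term we follow the idea of Herman (1983). The coefficient of $e^{\mathrm ik\omega}$ in $\Pi_k(\alpha,\omega)$ is $(C/2)^k$ times a scalar of modulus one. Therefore

$$
\max_\omega\|\Pi_k(\alpha,\omega)\|\ge\|(C/2)^k\|\ge(\rho(C)/2)^k,
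$$

and $G\ge\rho(C)/2$.

*The upper bound in (3.1).* Take any $\eta>\max\{\rho(C)/2,\sqrt{G_2}\}$. Choose $k$ such that $\max_\omega\|\Lambda^2\Pi_k(\alpha,\omega)\|<\eta^{2k}$. By uniform continuity, this inequality persists when $\alpha$ is replaced by any $\beta$ in a neighbourhood $\mathcal U$ of $\alpha$. Cutting products into blocks of length $k$, we find a constant $K$ such that

$$
\|\Lambda^2\Pi_q(\beta,\omega)\|\le K^2\eta^{2q}\qquad\text{for all }q\ge1,\ \beta\in\mathcal U\text{ and }\omega. \tag{A.4}
$$

Let $q$ run through the odd primes. Let $p$ be the integer nearest to $q\alpha/2\pi$, and put $\beta_q=2\pi p/q$. Then $\beta_q\to\alpha$. For large $q$ we have $\beta_q\in\mathcal U$, and also $\gcd(p,q)=1$ because $\alpha/2\pi$ is not an integer.

Let $\lambda_1,\dots,\lambda_r$ be the eigenvalues of $\Pi_q(\beta_q,\omega)$, in order of decreasing modulus. If $r\ge2$, then $\lambda_1\lambda_2$ is an eigenvalue of $\Lambda^2\Pi_q$. So (A.4) gives $|\lambda_j|\le|\lambda_1\lambda_2|^{1/2}\le K\eta^q$ for $j\ge2$. Together with Lemma A.3, this yields

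$$
|\lambda_1|\le|\operatorname{tr}\Pi_q(\beta_q,\omega)|+\sum_{j\ge2}|\lambda_j|\le r(2+K)\eta^q\qquad\text{for all }\omega .
$$

Now $\Pi_{mq}(\beta_q,\omega)=\Pi_q(\beta_q,\omega)^m$. The functions $(mq)^{-1}\log\|\Pi_{mq}(\beta_q,\omega)\|$ are uniformly bounded above, and by Gelfand's formula they converge to $q^{-1}\log|\lambda_1|$ as $m\to\infty$. Fatou's lemma gives

$$
L(\beta_q)\le\log\eta+q^{-1}\log\big(r(2+K)\big).
$$

Letting $q\to\infty$ and applying Lemma A.2, we obtain $\log G=L(\alpha)\le\log\eta$. This proves (3.1).

*The Frobenius bound.* First, $\rho(C)\le\|C\|_F=\|\mathbf a\|_F$. Next, $\|\Lambda^2B\|\le\frac12\|B\|_F^2$ for every $B$. Lemma A.1 with $k=1$ and Jensen's inequality then give

$$
G_2\le\tfrac12\int\|A\|_F^2\,d\mu=\tfrac14\|\mathbf a\|_F^2 .
$$

Hence $G\le\frac12\|\mathbf a\|_F$. If all amplitudes equal $a$ and all phases coincide, then $\rho(C)=ra=\|\mathbf a\|_F$, and equality holds. $\square$

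### A.4 Proof of Theorem 3.2

The product formula for sines gives

$$
\det A(\omega)=\tfrac12\big(s-\operatorname{Re}(e^{2\mathrm i\omega}\det C)\big).
$$

By Lemma A.1, $G_2=\exp\int\log|\det A|\,d\mu$. Jensen's formula, applied to the polynomial $dz^2-2sz+d$, shows that

$$
\exp\int_0^{2\pi}\log|s-d\cos y|\,\frac{dy}{2\pi}=\begin{cases}d/2&\text{if }|s|\le d,\\ \big(|s|+\sqrt{s^2-d^2}\big)/2&\text{if }|s|>d.\end{cases}
$$

The case $d=0$ is immediate. Thus $4G_2=d$ if $|s|\le d$, and $4G_2=|s|+\sqrt{s^2-d^2}$ otherwise. Since $d\le\rho(C)^2$, formula (3.2) follows from (3.1).

The entries of $C^k$ are bounded in modulus by those of $\mathbf a^k$. Hence $\rho(C)\le\rho(\mathbf a)$, with equality when the phases vanish. It remains to bound the second term in (3.2). Put $u=a_{11}a_{22}$ and $v=a_{12}a_{21}$. Then $|s|\le u+v$ and $d\ge|u-v|$. So, when $|s|>d$,

$$
|s|+\sqrt{s^2-d^2}\le u+v+2\sqrt{uv}=(\sqrt u+\sqrt v)^2 .
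$$

Finally,

$$
\sqrt u+\sqrt v\le\tfrac12(a_{11}+a_{22})+\sqrt{\tfrac14(a_{11}-a_{22})^2+v}=\rho(\mathbf a).\qquad\square
$$

### A.5 Proof of Theorem 3.3

Under $\mathbf H_{2.2}$, each sequence $\sin^2(\alpha_{ij}t+\varphi_{ij})$ has time average $1/2$. Lemma A.1, Jensen's inequality and (A.1) give

$$
G^2\le\int\|A\|_F^2\,d\mu=\tfrac12\|\mathbf a\|_F^2 .
$$

For sharpness, let $r$ be even and let $J$ be the square matrix of ones of order $r/2$. With $A_t$ as in (4.1), the Kronecker product $A_t\otimes J$ is of the form (2.1). Its periods are irrational and all its amplitudes equal $a$. Since $\|J^k\|=(r/2)^k$, formula (4.2), proved in Appendix B.1, shows that its growth rate is

$$
\frac r2\,a\sqrt{2|\cos\alpha|}=\frac{\|\mathbf a\|_F}{\sqrt2}\,|\cos\alpha|^{1/2}.
$$

Let $\alpha\to0$ through irrational multiples of $\pi$. For odd $r\ge3$, add a zero row and column to the example of dimension $r-1$. $\square$

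### A.6 Proof of Theorem 3.4

By Kronecker's theorem, $H$ is the whole torus. Under $\mu$, the variables $\xi_{ij}=\sin(\omega_{ij}+\varphi_{ij})$ are therefore independent sines of uniform angles. We write $E$ for expectation with respect to these and any auxiliary variables.

*Upper bound.* Lemma A.1 and Jensen's inequality give $G\le E\|(a_{ij}\xi_{ij})\|$. The right-hand side is convex in $\mathbf a$ and even in each entry, so it is at most $aE\|(\xi_{ij})\|$.

Let $R_{ij}$ be independent standard Rayleigh variables, independent of the $\xi_{ij}$. Then $ER_{ij}=\sqrt{\pi/2}$, and the products $R_{ij}\xi_{ij}$ are independent standard normal variables. An $r\times r$ matrix of such variables has expected norm at most $2\sqrt r$ (Davidson & Szarek, 2001). By conditional Jensen,

$$
\sqrt{\pi/2}\;E\|(\xi_{ij})\|\le E\|(R_{ij}\xi_{ij})\|\le2\sqrt r .
$$

This gives $G\le a\sqrt{8r/\pi}$.

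*Lower bound.* Ullrich (1988) proved that there is an absolute constant $c_0>0$ such that

$$
E\log\Big|\sum_jv_je^{\mathrm i\omega_j}\Big|\ge\log c_0
$$

for every unit vector $v$, when the $\omega_j$ are independent uniform angles. The law of this sum is invariant under rotations. Taking its imaginary part therefore lowers the expected logarithm by $\log2$. So each row $\xi_i$ of $(\xi_{ij})$ satisfies $E\log|\langle v,\xi_i\rangle|\ge\log(c_0/2)$ for every real unit vector $v$.

Condition on the first $i-1$ rows, and choose $m=r-i+1$ orthonormal vectors $v_1,\dots,v_m$ orthogonal to them. Let $\Delta_i$ be the distance from $\xi_i$ to the span of those rows. Then

$$
\Delta_i^2\ge\sum_{l=1}^m\langle v_l,\xi_i\rangle^2\ge m\prod_{l=1}^m|\langle v_l,\xi_i\rangle|^{2/m},
$$

so $E\log\Delta_i\ge\frac12\log m+\log(c_0/2)$. Since $|\det A|=a^r\prod_i\Delta_i$,

$$
E\log|\det A|\ge r\log(ac_0/2)+\tfrac12\log r! .
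$$

The inequality $\|B\|^r\ge|\det B|$ and Lemma A.1 give $r\log G\ge E\log|\det A|$. As $r!\ge(r/e)^r$, the result follows with $c=c_0/(2\sqrt e)$. $\square$

## Appendix B: Checking the examples

### B.1 Example 1

Let $\mathbf 1=(1,1)^T$ and $u_t=(\cos\alpha t,\sin\alpha t)^T$. Put $K_t=u_t\mathbf 1^T$ for even $t$ and $K_t=\mathbf 1u_t^T$ for odd $t$. Let $D_t=\operatorname{diag}(1,\sigma_t)$, where $\sigma_t=1,1,-1,-1$ for $t\equiv0,1,2,3\pmod4$.

Write $c_t=\cos\alpha t$ and $s_t=\sin\alpha t$. For $t\equiv0,1,2,3\pmod 4$, the matrix $A_t/a$ in (4.1) equals, respectively,

$$
\begin{pmatrix}c_t&-c_t\\ s_t&-s_t\end{pmatrix},\qquad
\begin{pmatrix}c_t&s_t\\ c_t&s_t\end{pmatrix},\qquad
\begin{pmatrix}c_t&c_t\\ -s_t&-s_t\end{pmatrix},\qquad
\begin{pmatrix}c_t&-s_t\\ -c_t&s_t\end{pmatrix}.
$$

In each case $A_t=aD_tK_tD_{t-1}$. The inner factors $D_t$ cancel in products, because $D_t^2=I_2$. For even $t$,

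$$
K_{t+1}K_t=(u_{t+1}^Tu_t)\,\mathbf 1\mathbf 1^T=(\cos\alpha)\,\mathbf 1\mathbf 1^T .
$$

Hence $\|A_{t+2k-1}\cdots A_t\|=(2a^2|\cos\alpha|)^k$ for even $t$. Any other product differs from one of these by at most two bounded end factors. This proves (4.2).

For odd $t$, (A.2) gives $E|x_t|^2\ge\|A_t\cdots A_2\|^2=G^{2(t-1)}$. With the numerical values of Section 4.1, we have $G>1.1268$ and $G^{796}>10^{41}$.

### B.2 Example 2

The three matrices $C$ are

$$
a\begin{pmatrix}\mathrm i\kappa&-\kappa\\ \kappa^{-1}&\mathrm i\kappa^{-1}\end{pmatrix},\qquad
a\begin{pmatrix}\mathrm i\kappa&\kappa\\ \kappa^{-1}&-\mathrm i\kappa^{-1}\end{pmatrix},\qquad
a\begin{pmatrix}1&\mathrm i\\ \mathrm i&1\end{pmatrix}.
$$

The corresponding triples $(\rho(C),d,s)$ are

$$
\big(a(\kappa+\kappa^{-1}),\,0,\,2a^2\big),\qquad\big(a(\kappa-\kappa^{-1}),\,0,\,-2a^2\big),\qquad\big(a\sqrt2,\,2a^2,\,0\big).
$$

Substitution in (3.2) gives the stated values.

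### B.3 Example 3

Let $e_1=(1,0,0)^T$ and $v_t=(0,\cos\alpha t,\sin\alpha t)^T$, so that $A_t=e_1v_t^T+v_te_1^T$. Since $e_1^Tv_t=0$ and $v_{t+1}^Tv_t=\cos\alpha$, induction gives

$$
A_{t+2k}\cdots A_{t+1}=(\cos\alpha)^ke_1e_1^T+(\cos\alpha)^{k-1}v_{t+2k}v_{t+1}^T .
$$

This matrix has norm $|\cos\alpha|^{k-1}$. Hence $G=|\cos\alpha|^{1/2}$.

### B.4 Example 4

By Theorem 3.1 with $r=1$, the two diagonal sequences have growth rates $|a_1|/2$ and $|a_2|/2$. So $G$ is at least their maximum.

Let $\eta$ exceed that maximum. The upper right entry of a product of $k$ consecutive matrices is a sum of $k$ terms. Each term is $h$ times two products of consecutive diagonal entries, of total length $k-1$. The whole product is thus $O(k\eta^k)$, uniformly in the starting time, and $G\le\eta$. When $G<1$, condition (2.2) follows as at the start of Appendix A.2, a step that does not use $\mathbf H_{2.2}$.
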